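\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\PSP}{\ensuremath{\operatorname{PSP}}}
\newcommand{\mPSP}{m^{\mathrm{PSP}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\title{An Elementary Proof of the Data and Query Bounds\\ for Learning Simulation-Based Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical game-theoretic analysis studies games whose utilities can be observed only through a noisy simulator.
Cousins, Mishra, Areyan Viqueira, and Greenwald showed that progressive sampling with pruning (\PSP) learns all the utilities of such a game, at a cost in data and queries that adapts to their unknown variances.
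Their proof rests on two concentration theorems for self-bounding functions.
We give an elementary proof for the same algorithm, with no loss in any constant and with smaller failure probabilities.
Correctness of the variance-sensitive pruning rule follows from Markov's inequality, applied to a product of independent factors, without ever estimating the true variance.
Efficiency follows from one application of Bernstein's inequality.
\end{abstract}

\section{Introduction}

In many multiagent systems, the only way to find out what a strategy profile pays is to simulate it.
The analyst of such a \emph{simulation-based game} incurs two costs.
The \emph{data complexity} counts the random conditions drawn, and the \emph{query complexity} counts the calls to the simulator.
Utilities of low variance ought to be cheap to learn, but the analyst does not know which ones they are.

\citet{cousins2022} address this problem with \PSP, an algorithm that samples in rounds and drops each utility once a confidence radius falls to the target error $\epsilon$.
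Their main result has two parts (Theorems~4.1 and~4.2 of the arXiv version, whose numbering we cite).
First, \PSP{} is correct: with high probability, every estimate is within $\epsilon$ of the truth.
Second, it is efficient: both costs are close to what they would be if the variances were known.

Their proof begins with a leave-one-out computation, which shows that the empirical variance is self-bounding in two senses.
Two theorems obtained by the entropy method \citep{blm2000,blm2009} then control its tails.
The lower tail is inverted into an upper confidence bound on the true variance, which is substituted into Bennett's inequality.
The upper tail bounds the time of pruning.

We dispense with the leave-one-out computation, both entropy-method theorems, and the confidence bound on the variance.
The only tail bounds we quote are those of Hoeffding and Bernstein for independent sums, which the original also uses.
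Our argument consists of two observations:
\begin{itemize}
\item A pruning error requires a sample that is tightly clustered, yet centered more than $\epsilon$ from the true mean $\mu$.
Because $\epsilon$ is fixed in advance, a single product centered at $\mu+\epsilon$ detects every such overestimate, and its mirror image detects every such underestimate.
\item The empirical variance is at most a multiple of the independent sum $\sum_i(X_i-\mu)^2$.
A bound on this sum controls a weighted average of the squares of \PSP's two radii (one of them shifted), and hence controls the smaller radius.
\end{itemize}

\paragraph{Related Work.}
\citet{tuyls2020} learn uniform approximations of games with Hoeffding's inequality, and \citet{areyan2020} do so with variance-sensitive bounds.
\citet{mishra2022} add new pruning criteria to \PSP, taking the tail bound of \citet{cousins2022} as given.
For a single mean, variance-sensitive stopping on a geometric schedule goes back to \citet{mnih2008}.

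The empirical Bernstein bounds of \citet{audibert2009} and \citet{maurer2009} do not suffice to justify \PSP.
Their scale terms have coefficients $3$ and $7/3$, whereas that of \PSP{} can be less than $2$.
We do borrow from \citeauthor{audibert2009} the device of applying Bernstein's inequality to squared deviations from the true mean.

The closest precedent for our correctness lemma is Corollary~2.3 of \citet{fan2015}, which bounds the probability that a martingale is large while its squared variation is below a fixed level.
That form of statement, and the use of a quadratic lower bound on $\ln(1+x)$, come from their work.
Their squares are taken about the true mean, which \PSP{} cannot observe.
\citet{howard2021} and \citet{waudby2024} center instead at predictable estimates, and \citet{hart2026} tune such products to a target accuracy, obtaining stopping rules different from \PSP's.
The step we add is to center at $\mu+\epsilon$, which lets us pass to the ordinary empirical variance by monotonicity, at no cost.
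In Appendix~\ref{app:bennett}, which the main result does not need, we combine this step with a maximal inequality of \citet{ming2026}.

\section{Approximation Framework}

We first recall why it is enough to learn utilities.
A finite normal-form game has a set $P$ of players, a set $S$ of pure strategy profiles, and utilities $u_p(s)$ for $p\in P$ and $s\in S$.
A game $u'$ on the same sets is a \emph{uniform $\epsilon$-approximation} of $u$ if $\norm{u-u'}_\infty\le\epsilon$.

\begin{definition}[Lipschitz Property]
A real-valued function $f(x;u)$ is a \emph{$\lambda$-Lipschitz property} if $\abs{f(x;u)-f(x;u')}\le\lambda\norm{u-u'}_\infty$ for all $x$, $u$, and $u'$.
\end{definition}

Passing to a uniform $\epsilon$-approximation moves each value of such a property by at most $\lambda\epsilon$.
It therefore moves the supremum and infimum over $x$ by at most $\lambda\epsilon$, and the suboptimality of each $x$ by at most $2\lambda\epsilon$.
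Regret and Gini social welfare are among the examples given by \citet{cousins2022}.

\section{Learning Framework}

We now describe the sampling model, and state the two lemmas on which the analysis depends.\footnote{Proofs appear in the appendices.}

\paragraph{Empirical Game Theory}
Conditions $y$ are drawn independently from a distribution $\mathcal D$.
One query at $(s,y)$ returns $u_p(s;y)\in[-c/2,c/2]$ for every player $p$.
The goal is to estimate the means $u_p(s;\mathcal D)$ for all $(p,s)$ in an index set $\mathcal I\subseteq P\times S$, whose size is denoted $\abs\Gamma$.
Let $v_p(s)$ be the variance of $u_p(s;y)$, and put
\[
\norm{v(s)}_\infty\doteq\max_p v_p(s),\qquad
\norm{v}_\infty\doteq\max_s\norm{v(s)}_\infty,\qquad
\norm{v}_{1,\infty}\doteq\sum_s\norm{v(s)}_\infty .
\]

\paragraph{Tail Bounds}
Fix $L>0$ and a sample size $m$, and write $a\doteq L/m$ throughout.
If $\bar Z$ is the average of i.i.d.\ variables $Z_1,\dots,Z_m\in[0,1]$, then the inequalities of \citet{hoeffding1963} and Bernstein \citep[Theorem~2.10]{blm2013} state, respectively, that
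\begin{align}
\Prob\Bigl(\abs{\bar Z-\Expect Z_1}>\sqrt{a/2}\Bigr)&\le2e^{-L},\label{eq:hoeffding}\\
\Prob\Bigl(\bar Z>\Expect Z_1+\sqrt{2a\,\Expect Z_1^2}+a/3\Bigr)&\le e^{-L}.\label{eq:bernstein}
\end{align}

Now let $X_1,\dots,X_m\in[-c/2,c/2]$ be i.i.d., with mean $\mu$ and variance $v$.
Let $\bar X$ be their average, and let $\hat v\doteq\frac1{m-1}\sum_i(X_i-\bar X)^2$.

\begin{definition}[The Radii of \PSP]
\label{def:radii}
The \emph{Hoeffding radius} $H$ and the \emph{empirical Bennett radius} $B$ are
\begin{gather*}
H\doteq c\sqrt{\frac a2},\qquad
B\doteq\frac{ca}3+\sqrt{2a\Bigl(\hat v+\frac{2c^2a}3+R\Bigr)},\\
\text{where}\quad
R\doteq\sqrt{\Bigl(\frac13+\frac1{2L}\Bigr)\Bigl(\frac{c^2L}{m-1}\Bigr)^2+2c^2a\hat v}.
\end{gather*}
When $m=1$, we take $B\doteq\infty$.
\end{definition}

\PSP{} prunes when $\min\{H,B\}\le\epsilon$.
The first lemma says that an inaccurate estimate rarely passes this test.
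The second says how large a sample is needed to pass it.

\begin{lemma}[Pruning Is Safe]
\label{lem:safe}
For every fixed $\epsilon>0$,
\[
\Prob\bigl(\min\{H,B\}\le\epsilon\ \text{ and }\ \abs{\bar X-\mu}>\epsilon\bigr)\le2e^{-L}.
\]
\end{lemma}

\begin{lemma}[Pruning Is Prompt]
\label{lem:prompt}
Let $m\ge2$ and $\kappa\doteq\frac43+\sqrt{1+\frac1{2L}}$.
With probability at least $1-e^{-L}$,
\[
\min\{H,B\}\le\frac{\kappa cL}m+\sqrt{\frac{2vL}m}.
\]
\end{lemma}

\section{Progressive Sampling with Pruning}

Algorithm~\ref{alg:psp} is the algorithm of \citet{cousins2022}.\footnote{We round the schedule length $T$ up, as their Theorem~4.2 does and as termination requires; elsewhere they leave it unrounded or round it down. The condition $\epsilon<3c/4$ says exactly that the schedule is nonempty. For $\epsilon\ge c/2$, the all-zero estimate is already accurate.}

\begin{algorithm}[ht]
\caption{Progressive Sampling with Pruning}
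\label{alg:psp}
\begin{algorithmic}[1]
\State \textbf{input:} index set $\mathcal I$, range $c$, $\delta\in(0,1)$, $\epsilon\in(0,3c/4)$, $\beta>1$
\State $T\gets\lceil\log_\beta\frac{3c}{4\epsilon}\rceil$;\quad $L\gets\ln\frac{3T\abs\Gamma}\delta$;\quad $\alpha\gets\frac{2cL}{3\epsilon}$;\quad mark every index active
\For{$t=1,\dots,T$}
\State Extend the sample of conditions to size $m_t\doteq\lceil\alpha\beta^t\rceil$
\State Query each profile that has an active index at each new condition
\For{each active index $(p,s)$}
\State Compute $\bar X$, $H$, and $B$ from $X_i=u_p(s;y_i)$, $1\le i\le m_t$
\State \textbf{if} $\min\{H,B\}\le\epsilon$ \textbf{then} set $\tilde u_p(s)\gets\bar X$ and prune $(p,s)$
\EndFor
\State \textbf{if} no index is active \textbf{then return} $\tilde u$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness and Efficiency}
Each half of the main result follows from one of our lemmas by a union bound.

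\begin{theorem}[Correctness]
\label{thm:correct}
\PSP{} always returns an estimate $\tilde u$.
With probability at least $1-2\delta/3$, this estimate satisfies $\abs{\tilde u_p(s)-u_p(s;\mathcal D)}\le\epsilon$ for all $(p,s)\in\mathcal I$.
\end{theorem}

To state the costs, hold $L$, $\kappa$, $\epsilon$, and $\beta$ at their values in the algorithm, and define
\[
n(c,v)\doteq L\left(\frac{\kappa c}\epsilon+\frac v{\epsilon^2}
+\sqrt{\frac v{\epsilon^2}\Bigl(\frac{2\kappa c}\epsilon+\frac v{\epsilon^2}\Bigr)}\right),
\qquad
\mPSP(c,v)\doteq1+\beta\,n(c,v).
\]
This is the function $\mPSP$ of \citet[Lemma~4.1]{cousins2022}.

\begin{theorem}[Efficiency]
\label{thm:efficient}
With probability at least $1-\delta/(3T)$, all of the following hold:
\begin{enumerate}
\item Every profile $s$ is queried at most $\mPSP(c,\norm{v(s)}_\infty)$ times.
\item The data complexity is at most $\mPSP(c,\norm v_\infty)$.
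\item The query complexity is at most $\abs S-1+\mPSP(c\abs S,\norm v_{1,\infty})$.
\end{enumerate}
The same is true with $\mPSP(c,v)$ replaced by $1+2\beta L\bigl(\frac{5c}{2\epsilon}+\frac v{\epsilon^2}\bigr)$.
For fixed $\beta$, the data and query complexities are thus, respectively,
\[
\mathcal O\left(\log\Bigl(\frac{\abs\Gamma\log(c/\epsilon)}\delta\Bigr)\Bigl(\frac c\epsilon+\frac{\norm v_\infty}{\epsilon^2}\Bigr)\right)
\quad\text{and}\quad
\mathcal O\left(\log\Bigl(\frac{\abs\Gamma\log(c/\epsilon)}\delta\Bigr)\Bigl(\frac{c\abs S}\epsilon+\frac{\norm v_{1,\infty}}{\epsilon^2}\Bigr)\right).
\]
\end{theorem}

The original statements have failure probabilities $\delta$ and $\delta/3$, and $2\abs S$ in place of $\abs S-1$.
Here both conclusions hold together with probability at least $1-\delta$.

Our proof also settles a point of rounding.
The original analysis finds that $1+n(c,v)$ samples suffice, and allowing for the schedule's overshoot turns this into $\beta+\beta n(c,v)$, slightly more than $\mPSP(c,v)$.
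By Lemma~\ref{lem:prompt}, $n(c,v)$ samples suffice, so the bound holds as stated.

\section{Conclusion}

The radius used by \PSP{} was designed around an upper confidence bound on the variance, but its analysis does not need one.
Our correctness proof uses only that $B>ca+\sqrt{2a\hat v}$.
Any radius with this property could replace $B$, and a smaller one would never prune later.
The detailed form of $B$ matters only in matching the constants of the efficiency theorem.

\appendix

\section{Proofs of Finite-Sample Bounds}
\label{app:lemmas}

Replacing $X_i$ by $X_i/c+1/2$ and $\epsilon$ by $\epsilon/c$, we assume in this appendix that $X_i\in[0,1]$ and $c=1$.
For $m\ge2$, Definition~\ref{def:radii} then reads
\begin{equation}
(B-a/3)^2=2a\hat v+\tfrac43a^2+2aR.\label{eq:square}
\end{equation}
Since $R\ge\sqrt{2a\hat v}$, the right side exceeds $(a+\sqrt{2a\hat v})^2$, and so
\begin{equation}
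B>a+\sqrt{2a\hat v}.\label{eq:lower}
\end{equation}

We start with Lemma~\ref{lem:safe}.

\begin{proof}
The radius $H$ is not random.
If $H\le\epsilon$, the claim follows from \eqref{eq:hoeffding}.
Otherwise, the event in question requires $B\le\epsilon$, and in particular $m\ge2$.
By \eqref{eq:lower} and the symmetry $X_i\mapsto1-X_i$, it is enough to show that the event
\begin{equation}
\bar X-\mu\ \ge\ \epsilon\ >\ a+\sqrt{2a\hat v}\label{eq:bad}
\end{equation}
has probability at most $e^{-L}$.
We may assume that $a<\epsilon\le1-\mu$, since otherwise this event is empty.
Set
\[
\theta\doteq\frac{2a}{\epsilon+a}\in(0,1),\qquad
M\doteq\prod_{i=1}^m\frac{1+\theta(X_i-\mu-\epsilon)}{1-\theta\epsilon}.
\]
The factors are positive and independent, and each has mean $1$.
Hence $\Prob(M\ge e^L)\le e^{-L}$ by Markov's inequality.

It remains to check that \eqref{eq:bad} forces $M\ge e^L$.
For $\abs x\le\theta$, the Taylor series of the logarithm gives
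\[
\ln(1+x)\ge x-\frac{x^2}2(1+\theta+\theta^2+\cdots)=x-\frac{x^2}{2(1-\theta)}.
\]
Under \eqref{eq:bad}, we have $X_i-\mu-\epsilon\ge X_i-\bar X$ and $\hat v\le(\epsilon-a)^2/(2a)$.
The numbers $X_i-\bar X$ lie in $[-1,1]$, their sum is zero, and the sum of their squares is at most $m\hat v$.
Using also $-\ln(1-\theta\epsilon)\ge\theta\epsilon$, we obtain
\begin{align*}
\frac{\ln M}m
&\ge\theta\epsilon+\frac1m\sum_{i=1}^m\ln\bigl(1+\theta(X_i-\bar X)\bigr)\\
&\ge\theta\epsilon-\frac{\theta^2\hat v}{2(1-\theta)}
\ \ge\ \frac{2a\epsilon}{\epsilon+a}-\frac{a(\epsilon-a)}{\epsilon+a}
\ =\ a\ =\ \frac Lm.\qedhere
\end{align*}
\end{proof}

Next we prove Lemma~\ref{lem:prompt}.

\begin{proof}
Write $\rho\doteq\frac m{m-1}$, $k\doteq\sqrt{1+\frac1{2L}}$, and $w\doteq a+\sqrt{2av}$.
The variables $Z_i\doteq(X_i-\mu)^2$ lie in $[0,1]$, so $\Expect Z_i^2\le\Expect Z_i=v$.
Moreover $\hat v\le\rho\bar Z$, because $\bar X$ minimizes the sum of squared deviations.
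By \eqref{eq:bernstein}, with probability at least $1-e^{-L}$,
\[
2a\hat v\le2a\rho\bigl(v+\sqrt{2av}+a/3\bigr)=\rho\,(w^2-a^2/3).
\]
Suppose that this holds.
As $\rho\ge1$ and $a\le w$,
\[
R^2=\Bigl(\frac13+\frac1{2L}\Bigr)\rho^2a^2+2a\hat v
\le\rho^2\Bigl(w^2+\frac{a^2}{2L}\Bigr)\le(\rho kw)^2 .
\]
Substituting both bounds into \eqref{eq:square} gives $(B-a/3)^2\le\rho\,(w^2+a^2+2akw)$.
Divide by $\rho$, and add the identity $H^2/m=a^2/(2L)=(k^2-1)a^2$:
\[
\Bigl(1-\frac1m\Bigr)(B-a/3)^2+\frac1m\,H^2\le(w+ka)^2 .
\]
The left side is a weighted average of two squares, so one of $B-a/3$ and $H$ is at most $w+ka$.
In either case, $\min\{H,B\}\le w+ka+a/3=\kappa a+\sqrt{2av}$.
\end{proof}

\section{Proofs of Correctness and Efficiency}

We may regard all $m_T$ conditions as drawn in advance.
The statistics $\bar X$, $H$, and $B$ are then defined for every index and every round, whether or not the algorithm computes them.
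In each case they come from an i.i.d.\ sample of fixed size, so both lemmas apply, with $e^{-L}=\delta/(3T\abs\Gamma)$.

\subsection{Correctness Proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Since $m_T\ge\alpha\cdot\frac{3c}{4\epsilon}=\frac{c^2L}{2\epsilon^2}$, we have $H\le\epsilon$ in round $T$.
Thus every index is pruned by then, and \PSP{} returns.
If a returned estimate errs by more than $\epsilon$, then the event of Lemma~\ref{lem:safe} occurs for some index in some round.
This has probability at most $T\abs\Gamma\cdot2e^{-L}=2\delta/3$.
\end{proof}

\subsection{Efficiency Proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Fix an index, with variance $v$, and write $n\doteq n(c,v)$, $A\doteq\kappa c/\epsilon$, and $V\doteq v/\epsilon^2$.
The number $x\doteq n/L=A+V+\sqrt{V(2A+V)}$ satisfies $x\ge A$ and $(x-A)^2=2Vx$, that is, $A/x+\sqrt{2V/x}=1$.
Hence the bound of Lemma~\ref{lem:prompt} is at most $\epsilon$ whenever $m\ge n$.

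Note that $n\ge\kappa cL/\epsilon>\max\{\alpha,2\}$, because $\kappa>2$, $L>1$, and $c>\epsilon$.
Let $t$ be the least integer with $\alpha\beta^t\ge n$.
Then $t\ge1$, and
\[
n\le\lceil\alpha\beta^t\rceil\le1+\beta n=\mPSP(c,v).
\]
If $t\ge T$, the index is surely pruned by round $t$.
If $t<T$, Lemma~\ref{lem:prompt} shows that it is pruned by round $t$, except with probability $e^{-L}$.
So, except with probability $\abs\Gamma e^{-L}=\delta/(3T)$, every index $(p,s)$ is pruned within $\mPSP(c,v_p(s))$ samples.

Since $\mPSP$ increases with the variance, maximizing over players gives the first claim, and then maximizing over profiles gives the second.
For the third, put $V_s\doteq\norm{v(s)}_\infty/\epsilon^2$.
By the Cauchy--Schwarz inequality,
\[
\sum_s\sqrt{V_s(2A+V_s)}\le\sqrt{\Bigl(\sum_sV_s\Bigr)\Bigl(2A\abs S+\sum_sV_s\Bigr)},
\]
so $\sum_sn(c,\norm{v(s)}_\infty)\le n(c\abs S,\norm v_{1,\infty})$.
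Summing the first claim over profiles now gives the third.

Finally, $\sqrt{V(2A+V)}\le A+V$ yields $\mPSP(c,v)\le1+2\beta L(\kappa c/\epsilon+v/\epsilon^2)$ for all arguments $c$ and $v$.
If $T\abs\Gamma/\delta\ge4/3$, then $L\ge\ln4>18/13$, so $\kappa<5/2$ and the simplified bounds follow.
Otherwise $T=\abs\Gamma=1$, and they hold because both costs equal $m_1\le1+2\beta cL/(3\epsilon)$.
\end{proof}

\section{The Empirical Bennett Bound}
\label{app:bennett}

The proof of the main result is now complete.
It bypasses Theorem~3.3 of \citet{cousins2022}, which asserts that $B$ is a valid confidence radius even when no target $\epsilon$ is fixed.
Since later work relies on that theorem, we recover it too.
The one extra ingredient is that Markov's bound survives maximizing the product over its parameter.
This fact, \eqref{eq:maximal} below, is due to \citet{ming2026}; we include a short stopping argument for completeness.

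\begin{theorem}[Empirical-Variance Confidence Radius]
Let $m\ge2$.
With probability at least $1-2e^{-L}$,
\[
\abs{\bar X-\mu}\le ca+\sqrt{2a\hat v}<B .
\]
Moreover, if $L\ge\ln100$, then $B\le\frac{2cL}{m-1}+\sqrt{2a\hat v}$.
\end{theorem}

Their theorem follows on taking $L=\ln(3\abs\Gamma/\delta)$ and a union bound over $\mathcal I$.

\begin{proof}
Normalize as in Appendix~\ref{app:lemmas}.
By \eqref{eq:lower} and symmetry, the first claim reduces to showing that $\bar X-\mu>a+\sqrt{2a\hat v}$ has probability at most $e^{-L}$.
This is trivial if $\mu=0$, so let $\mu>0$.
Put $Y_i\doteq X_i-\mu$ and $F(\lambda)\doteq\prod_i(1+\lambda Y_i)$ for $0\le\lambda\le1/\mu$, a range in which all factors are nonnegative.

If $\bar X-\mu>a+\sqrt{2a\hat v}$, then \eqref{eq:bad} holds with $\epsilon=\bar X-\mu$.
The deterministic part of the proof of Lemma~\ref{lem:safe} then gives $F(\lambda)=M\ge e^L$ at $\lambda=\theta/(1-\theta\epsilon)$.
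Here $\lambda\le1/\mu$, since $\theta<1$ and $\epsilon\le1-\mu$.
It therefore suffices to show that
\begin{equation}
\Prob\Bigl(\max_{0\le\lambda\le1/\mu}F(\lambda)\ge e^L\Bigr)\le e^{-L}.\label{eq:maximal}
\end{equation}
Let $\tau$ be the least $\lambda\in[0,1/\mu]$ with $F(\lambda)\ge e^L$, or $1/\mu$ if there is none.
Let $\tau_i$ be the value of $\tau$ when $Y_i$ is replaced by $0$.
As $F$ is nondecreasing in $Y_i$, we have $\tau\le\tau_i$ when $Y_i\ge0$, and $\tau\ge\tau_i$ when $Y_i\le0$.
Thus, integrating $F'$,
\[
F(\tau)-1=\sum_iY_i\int_0^\tau\prod_{j\ne i}(1+\lambda Y_j)\,d\lambda
\le\sum_iY_i\int_0^{\tau_i}\prod_{j\ne i}(1+\lambda Y_j)\,d\lambda .
\]
The $i$th integral on the right is bounded and independent of $Y_i$, which has mean zero.
So $\Expect F(\tau)\le1$, and Markov's inequality gives \eqref{eq:maximal}.

For the last claim, $R^2\ge a^2/3+2a\hat v$ and \eqref{eq:square} give $(B-a/3)^2\le(a+R)^2$, so $B\le4a/3+R$.
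If $L\ge\ln100>9/2$, then $\frac13+\frac1{2L}\le\frac49$, and hence $R\le\frac{2L}{3(m-1)}+\sqrt{2a\hat v}$.
Combining these bounds with $a\le L/(m-1)$ completes the proof.
\end{proof}

\end{document}
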